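# An Iterated-Logarithm Law for the Worst-Case Linear Stability of Gated Recurrent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random-matrix criterion of Fioratti, Marcaccioli and Casola gives a GRU, or a chrono-initialized LSTM, a critical gain $g_c$ from which the neuronal timescales cancel. We ask what remains of this cancellation when the timescales change in time. We consider $N$ neurons with Gaussian weights, linearized at the origin, with the reset or output gate at $1/2$. Each timescale follows an arbitrary sequence in $[1,T]$, which may be chosen with knowledge of the weights. We prove that, with probability tending to one as $N\to\infty$, the smallest gain at which some such schedule destroys stability is $g_c/\sqrt{\log\log\min(T,N)}$, up to absolute constant factors. Timing alone therefore drives the critical gain to zero as $T$ and $N$ grow, but only at the rate of the law of the iterated logarithm.

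## I. Introduction

A random recurrent network loses its quiescent state when the spectrum of its Jacobian reaches the stability boundary [1]. For gated architectures this mechanism was studied by mean-field and random-matrix methods in [2, 3]. Fioratti, Marcaccioli and Casola [4] condensed it into a formula for the critical gain $g_c$ in terms of the gate biases. They stress that for the GRU, and for the LSTM with chrono initialization [5], the timescales drop out of the formula. In particular, $g_c$ does not depend on the longest timescale. Random ecosystems show a similar insensitivity to fixed rates [6].

The purpose of an update gate, however, is to change a neuron's timescale while a sequence is being read. Stability is then a property of a product of noncommuting Jacobians. How far can the gates lower the critical gain, if all they control is when each neuron updates?

The closest earlier results concern asynchronous iterations. The condition of Chazan and Miranker [7], which is exact when arbitrary delays are also allowed, certifies a Gaussian network only up to a gain of order $N^{-1/2}$. Without delays, stability under all update orders has no semialgebraic characterization [8]. For a single cyclic sweep, estimates based on triangular truncation lose a factor $\log N$ [9]. Random update times [10] and randomly fluctuating couplings [11] have also been considered. To our knowledge, the worst-case threshold of a random matrix has not been determined, and it was not known whether it tends to zero.

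Here we find its order, uniformly in the width $N$ and the longest timescale $T$. It is $g_c/\sqrt{\log\log\min(T,N)}$. The instability comes from the square variation of a random walk [12, 13]: by choosing when to sample a walk of $\ell$ steps, a neuron can make the sum of its squared jumps about $2\ell\log\log\ell$ instead of $\ell$. The harder half of the result is that no schedule does better by more than a constant factor, however long it runs and however it exploits the recurrence.

Section II defines the model and Section III states the result. Section IV proves stability, and Section V constructs an unstable schedule. Section VI discusses limitations. Two technical estimates are proved in the appendices.

## II. The Model

Consider the GRU of [4],
$$h_{t+1}=(1-z_t)\odot h_t+z_t\odot\tanh\big(gU(r_t\odot h_t)\big),\qquad U_{ij}\overset{\rm iid}{\sim}\mathcal N(0,1/N),$$
with zero candidate and reset biases, and let an external signal act on the update gate $z_t$ only. The origin remains a solution, and $r_t=1/2$ there. The linearized dynamics is
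$$h_{t+1}=(I-Z_t)h_t+\gamma Z_tUh_t,\qquad \gamma=g/2,\tag{1}$$
where $Z_t=\operatorname{Diag}(1/\tau_{t,i})$ contains the update gates at $h=0$. The cell state of an LSTM with zero candidate and output biases obeys the same equation if its forget and input gates sum to one at the origin, as in the chrono scheme. In both cases the criterion of [4] gives $g_c=2$, so $\gamma=g/g_c$.

A *schedule* is a sequence $(Z_t)$. It is *admissible* if $1\le\tau_{t,i}\le T$ for all $t$ and $i$. It may depend on $U$. We define
$$\gamma_*=\inf\{\gamma>0:\ h_t\not\to0\text{ for some admissible schedule and some }h_0\}.$$

We write $|v|$ for the Euclidean norm, $\|X\|$ for the operator norm, and $\|X\|_F$ and $\langle X,Y\rangle$ for the Frobenius norm and product. The entrywise absolute value of $X$ is $\operatorname{abs}X$. The letters $c,C$ denote positive absolute constants that may change from line to line.

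## III. The Worst-Case Critical Gain

**Theorem.** There are absolute constants $c,C,\gamma_0>0$ with the following property. Let $T=T(N)\ge16$ be any sequence of integers, and put
$$n=\min(T,N),\qquad \Lambda=\log\log n .$$
With probability tending to one as $N\to\infty$:

(i) For every $\gamma\le c/\sqrt\Lambda$ and every admissible schedule, all solutions of (1) satisfy $|h_{t+T}|\le\frac23|h_t|$.

(ii) There is a periodic admissible schedule whose one-period propagator has an eigenvalue of modulus greater than $2$, for every $\gamma\in[C/\sqrt\Lambda,\gamma_0]$.

If the interval in (ii) is empty, then $\Lambda$ is bounded, and the schedule $Z_t=I$ gives $\gamma_*\le2$ by the circular law [14]. After adjusting $C$, we therefore have in all cases
$$\frac{c}{\sqrt{\log\log\min(T,N)}}\le\gamma_*\le\frac{C}{\sqrt{\log\log\min(T,N)}}\tag{2}$$
with probability tending to one.

The collapse needs gates that vary both in time and across neurons. Fix $\gamma<1/2$, so that $\|\gamma U\|<1$ with high probability. If $Z_t=z_tI$, every step is a contraction. If $Z_t=Z$ is constant, an eigenvalue with $|\lambda|\ge1$ would give $h=((\lambda-1)I+Z)^{-1}Z\gamma Uh$, which is impossible because the diagonal factor has norm at most one. So for such $\gamma$, every individual Jacobian of the schedule in (ii) is stable.

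## IV. Theory

In this section we prove (i). We bound the oscillation of each neuron's input between its updates by a small multiple of the same oscillations. The increments are organized on $K\approx\log n$ dyadic scales, as in Young's treatment of Stieltjes sums [15], using a randomly shifted grid as in [16]. Treating the scales separately would cost a factor $K$. Along a nested sequence of time intervals, however, the set of updating neurons only shrinks. There are at most $(K+2)^N$ such sequences of sets, and this reduces the cost to $\sqrt{\log K}$.

### A. Gaussian estimates

We use three standard facts, in which $\|\cdot\|_r$ is the $L^r$ norm.

**(G1)** Let $f,f^*$ be polynomials in the entries of $U$. Say that $f^*$ *dominates* $f$ if each coefficient of $f$ is at most the corresponding coefficient of $f^*$ in absolute value. Then $\|f\|_r\le\|f^*\|_r$ for even $r$, because every monomial has nonnegative expectation.

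**(G2)** For locally Lipschitz $f$ and $r\ge2$, the Maurey–Pisier inequality [17] gives
$$\|f-\mathbb Ef\|_r\le C\sqrt{r/N}\,\big\|\|\nabla f\|_F\big\|_r .$$
Since $\mathbb E\|U\|\le2$, it follows that $\big\|\|U\|\big\|_r\le C\sqrt{1+r/N}$, and that $\|U\|\le3$ with high probability.

**(G3)** If $W=A_0UA_1\cdots UA_m$ with deterministic contractions $A_i$ and $1\le m\le N$, then
$$\|\mathbb EW\|\le C^m/N,\qquad \mathbb E(v^{\mathsf T}Ww)^2\le C^m|v|^2|w|^2/N .$$
Indeed, Gaussian integration by parts in the first $U$ produces $m-1$ terms, each with a factor $UXU$ replaced by $X^{\mathsf T}/N$. This gives the first bound, and (G2) then gives the second.

For a coordinate projection $D$, set
$$B_D=(I-\gamma UD)^{-1}\gamma U=\sum_{m\ge1}\gamma^mU(DU)^{m-1}.\tag{3}$$
If $\|U\|\le3$ and $\gamma\le1/6$, then $\|B_D\|\le6\gamma$. From now on,
$$K=\lceil7\log_2n\rceil,\qquad \varepsilon=\gamma\sqrt{\log K}\le C\gamma\sqrt\Lambda .$$

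A *chain* consists of coordinate projections $D_0\ge\dots\ge D_K$ and matrices
$$X_s=\sum_{l=1}^{2K^2}p_{s,l}\,q_{s,l}^{\mathsf T},\qquad \sum_l|p_{s,l}|^2\le1,\quad\sum_l|q_{s,l}|^2\le1\qquad(0\le s\le K),$$
where, for each $s$, the vectors have at most $6N$ nonzero entries altogether. Its *size* $\nu$ is $1$ plus the total number of nonzero entries divided by $N$.

**Lemma 1.** With probability tending to one, $\|U\|\le3$ and, for all $\gamma$ with $\varepsilon\le c$ and all chains,
$$\Big|\sum_s\langle B_{D_s},X_s\rangle\Big|\le C\varepsilon\Big(\sqrt\nu\,\Big\|\sum_s\operatorname{abs}X_s\Big\|_F+\nu K^{-2}\Big),\tag{4}$$
$$\Big|\sum_{s\ge1}\langle B_{D_s}-B_{D_{s-1}},X_s\rangle\Big|\le C\varepsilon\nu\Big(\max_s\|X_s\|_F+K^{-2}\Big).\tag{5}$$

The proof is in Appendix A. For the rest of this section we fix a matrix $U$ with these properties and assume $\varepsilon\le c$.

### B. Holds and probes

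Let $\Pi=\prod_{t=0}^{T-1}(I-Z_t)$. We shall prove that
$$|h_T-\Pi h_0|\le\tfrac14|h_0|\tag{6}$$
for all gates in $[0,1]$. Admissible schedules have $\|\Pi\|\le1/e$, so (6) implies (i). The vector $h_T-\Pi h_0$ is affine in each $Z_t$, so it suffices to treat gates in $\{0,1\}$. We set $Z_t=0$ outside $0\le t<T$.

Write $y_t=\gamma Uh_t$ and $\rho_t=y_t-h_t$. *Step* $t$ is the passage from time $t$ to time $t+1$. Neuron $j$ *fires* at that step if its gate is $1$, in which case $h_{t+1,j}=y_{t,j}$.

The firings of $j$ cut the integer times into intervals, which we call its *holds*. For a hold $I$, let $f_I$ be the firing step that begins it, with $f_I=0$ for the first hold. For $t\in I$,
$$\rho_{t,j}=y_{t,j}-y_{f_I,j}+\rho_{0,j}\mathbf 1\{I\text{ is first}\}.$$
Define the *oscillation* and the *weight* of $I$ by
$$\beta_I=\max_{t\in I}|y_{t,j}-y_{f_I,j}|,\qquad w_I=\beta_I+|\rho_{0,j}|\mathbf 1\{I\text{ is first}\}.$$
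Thus $|\rho_{t,j}|\le w_I$ on $I$.

If $\beta_I>0$ is first attained at time $t_I$, the interval $\{f_I,\dots,t_I-1\}$ is the *probe* of $I$. It inherits the neuron $j(I)$, the oscillation and the weight of $I$. The probes of one neuron are disjoint. An *end* of a hold or probe is a step that enters or leaves it.

### C. The main estimate

**Lemma 2.** Let $\mathcal S$ be a finite run of consecutive steps. Choose some holds of positive weight with an end in $\mathcal S$, and some probes with both ends in $\mathcal S$, and call them *atoms*. Suppose that:

- Every other hold with an end in $\mathcal S$ has weight at most $\eta$.
- The steps of $\mathcal S$ carry masses $\mu_t\ge0$ with total $\mu$, and $\mu_t$ is at least the sum of $w_I^2$ over the atoms with an end at $t$.
- Every nonzero mass is at least $2^{2-K}\mu$.

Then, summing over the chosen probes,
$$\sum_J\beta_J^2\le C\varepsilon\mu+CK\eta\sqrt N\sum_J\beta_J .$$

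**Proof.** By homogeneity we may take $\mu=1$.

*Step 1: an adapted time axis.* Place step $t$ at the point $\sum_{t'<t}\mu_{t'}+\mu_t/2\in[0,1]$. Any other real point represents the time reached after the steps to its left. Atoms become intervals or half-lines, and $|I|$ denotes their length.

The *cells* of generation $s=0,\dots,K$ are the intervals $\omega+2^{1-s}[i,i+1)$, $i\in\mathbb Z$, where $\omega$ is uniform on $[0,2]$. Expectations in this proof are over $\omega$. With probability $1/2$, the interval $[0,1]$ lies in one cell of generation $0$, the *root*. The quantity to be bounded does not depend on $\omega$, so it suffices to bound its expectation on this event.

The *marked points* of a cell $Q$ are its endpoints and midpoint. An atom is *active* in $Q$ if it has an end in $Q$ and contains a marked point of $Q$. Each neuron has at most three active holds and three active probes. An active atom is *long* if $|I|\ge|Q|$, and of *class* $d\ge0$ if $2^{-d}|Q|\le|I|<2^{1-d}|Q|$. Only classes $d\le K$ occur.

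If $Q$ contains at least two steps, its extreme steps are separated by at least half of the mass in $Q$. Hence
$$\sum_{I\text{ active in }Q}w_I^2\le2|Q|.\tag{7}$$

An atom is active in at most two cells per generation. It can have class $d$ in only one generation, where it contains a marked point with probability at most $2^{2-d}$. Also $\sum_Iw_I^2\le1$ and $\sum_I\min(|I|,2)\le6N$. For each $d$ it follows that
$$\mathbb E\sum_Q\sum_{I\text{ of class }d\text{ in }Q}w_I^2\le C2^{-d},\tag{8}$$
$$\mathbb E\sum_Q|Q|\cdot\#\{I\text{ long or of class }d\text{ in }Q\}\le CN.\tag{9}$$
Appendix B shows in addition that
$$F_d(u)=\sum_{Q\ni u}|Q|^{-1/2}\!\!\sum_{I\text{ of class }d\text{ in }Q}\!\!w_Ie_{j(I)}\quad\text{satisfies}\quad\mathbb E\int|F_d(u)|^2du\le C(d+1)2^{-d}.\tag{10}$$

*Step 2: an exact decomposition.* Put $\alpha_t=\sum_J\pm\beta_J\mathbf 1_J(t)e_{j(J)}$, with signs chosen so that
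$$\sum_J\beta_J^2=\sum_t\alpha_t\cdot(y_{t+1}-y_t)=\sum_{t'<t}(\alpha_{t'+1}-\alpha_{t'})\cdot(y_{t+1}-y_t),$$
where the steps range over $\mathcal S$. A step at which $\alpha$ changes is at distance at least $2^{1-K}$ from all other steps. Each contributing pair is therefore separated by the midpoint of exactly one cell containing both. Let $Q_\mp$ be the left and right halves of $Q$, and write $v(Q_\pm)$ for the increment of a path $v$ over them. Then
$$\sum_J\beta_J^2=\sum_Q\alpha(Q_-)\cdot y(Q_+),$$
where we keep only cells with a step in each half.

Let $D_Q$ project on the neurons that fire in $Q$, and write $B_Q=B_{D_Q}$. The other neurons do not move, so $h(Q_+)=D_Q\big(y(Q_+)-\rho(Q_+)\big)$. Multiplying by $\gamma U$ and solving gives
$$y(Q_+)=-B_QD_Q\,\rho(Q_+).$$

If $j$ fires in $Q$, any hold of $j$ containing a marked point of $Q$ has an end in $Q$. Thus $-D_Q\rho(Q_+)$ equals a vector $q_Q$ contributed by active holds, plus an error of norm at most $2\eta\sqrt N$. Likewise $p_Q=\alpha(Q_-)$ is contributed by active probes. In both vectors, an atom $I$ contributes a multiple of $e_{j(I)}$ of size at most $2w_I$.

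Since $\sum_Q|p_Q|\le CK\sum_J\beta_J$, the errors account for the second term in the lemma. It remains to show that $\sum_Qp_Q\cdot B_Qq_Q$ has expected absolute value at most $C\varepsilon$.

*Step 3: sorting by length.* For $k\in\mathbb Z$, let $p^k$ and $q^k$ be the parts of $p_Q$ and $q_Q$ contributed by atoms of length at least $2^k|Q|$. By (8) and $\|B_Q\|\le6\gamma$, the terms $(p_Q-p^0)\cdot B_Q(q_Q-q^0)$ contribute at most $C\gamma$ in total. The mixed terms are
$$(p^{-d}-p^{1-d})\cdot B_Qq^0\quad\text{and}\quad p^0\cdot B_Q(q^{-d}-q^{1-d}),\qquad1\le d\le K .$$

For the remaining term $p^0\cdot B_Qq^0$, let $Q^k$ be the $k$-th ancestor of $Q$ and use
$$\begin{aligned}p^k\cdot B_{Q^k}q^k-p^{k+1}\cdot B_{Q^{k+1}}q^{k+1}={}&(p^k-p^{k+1})\cdot B_{Q^k}q^k+p^{k+1}\cdot B_{Q^k}(q^k-q^{k+1})\\&+p^{k+1}\cdot(B_{Q^k}-B_{Q^{k+1}})q^{k+1}.\end{aligned}$$
We telescope until we reach the root or $k=k_0:=\lceil2\log_2K\rceil$.

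An atom that is active in $Q$ and has length at least $|Q^k|$ is active in $Q^k$, and it has only one end there. Writing $\hat Q=Q^k$, we are left with three types of terms:

- **Type I:** $p'\cdot B_{\hat Q}q'$, where one vector consists of atoms of class $d$ in $\hat Q$ and the other of long atoms. Either $k=0$ and $1\le d\le K$, or $d=0$ and $k<k_0$.
- **Type II:** $p'\cdot(B_{\hat Q}-B_{\operatorname{parent}(\hat Q)})q'$, with all atoms long in $\hat Q$ and $k<k_0$.
- **Type III:** $p'\cdot B_{\hat Q}q'$, with all atoms long in $\hat Q$, where $k=k_0$ or $\hat Q$ is the root.

*Step 4: summing along nested cells.* Fix one of these expressions and its parameters $k,d$, and set
$$X_{\hat Q}=|\hat Q|^{-1}\sum_{Q:\,Q^k=\hat Q}p'_Q\,(q'_Q)^{\mathsf T}.$$
For Types I and III, the sum over $Q$ equals
$$\int_{\rm root}\sum_{\hat Q\ni u}\langle B_{\hat Q},X_{\hat Q}\rangle\,du .$$
For Type II, the same formula holds with the difference of the two matrices $B$.

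Each active atom of $\hat Q$ occurs for at most one $Q$, and there are $2^k\le2K^2$ such cells $Q$. By (7), after division by an absolute constant, the data $(D_{\hat Q},X_{\hat Q})_{\hat Q\ni u}$ form a chain. By (9), its size satisfies $\mathbb E\int_{\rm root}\nu(u)\,du\le C$.

Applied to the small cell $Q$, (7) gives $|q'_Q|\le C2^{-k/2}|\hat Q|^{1/2}$. Row $j$ of $X_{\hat Q}$ therefore has norm at most $C2^{-k/2}|\hat Q|^{-1/2}\sum w_I$, where the sum is over the probes of neuron $j$ that occur. The analogous bound holds for columns and holds. Consequently
$$\|X_{\hat Q}\|_F\le C2^{-k/2},\qquad\text{and for Type I}\qquad\Big\|\sum_{\hat Q\ni u}\operatorname{abs}X_{\hat Q}\Big\|_F\le C2^{-k/2}|F_d(u)| .$$

We can now bound the expected contributions:

- Type I contributes at most $C\varepsilon\big(2^{-(k+d)/2}\sqrt{d+1}+K^{-2}\big)$, by (4), (10) and Cauchy–Schwarz.
- Type II contributes at most $C\varepsilon(2^{-k/2}+K^{-2})$, by (5).
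- For Type III we apply (4) to one generation at a time, so that $\nu\le7$. The root contributes at most $C\varepsilon(2^{-k/2}+K^{-2})$ for each $k$. The terms with $k=k_0$ contribute at most $C\varepsilon K(2^{-k_0/2}+K^{-2})\le C\varepsilon$.

There are $O(K)$ choices of parameters, and these bounds sum to at most $C\varepsilon$. ∎

### D. Proof of stability

We divide the holds of positive weight into *bands*. If $T\le N$, there is a single band. If $T>N$, the bands are given by $N^i\le w_I<N^{i+1}$, $i\in\mathbb Z$. Let $\mathcal E$ be the largest value of $\sum w_I^2$ over a band. We claim that every band satisfies
$$\sum_{I\in\text{band}}\beta_I^2\le\theta\mathcal E,\qquad\theta=C\varepsilon+CK/\sqrt N .\tag{11}$$

If $T\le N$, apply Lemma 2 to the steps $-1,\dots,T-1$, with all eligible atoms and $\eta=0$. Give each step the mass required by its atoms, plus $\mathcal E/(T+1)$. Then $\mu\le5\mathcal E$, the mass condition holds, and (11) follows.

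If $T>N$, rescale by a power of $N$ so that the band in question is $[1,N)$. The candidate atoms are the probes of this band and the holds with weight in $[N^{-1},N^2)$. Let $\mu_t$ be the sum of $w_I^2$ over the candidates with an end at $t$. The total mass is at most $8\mathcal E$, and nonzero masses are at least $N^{-2}$.

Delete every step that is an end of a hold of weight at least $N^2$. There are at most $2\sum_{i\ge2}\mathcal EN^{-2i}\le4\mathcal E/N^4$ of these. Then scan from left to right, deleting a step whenever it would bring the mass since the last deletion above $N^4$. This deletes at most $8\mathcal E/N^4$ further steps.

A deleted step lies between the ends, inclusive, of at most $2N$ candidate probes, each with $\beta^2\le N^2$. Discarding these probes costs at most $24\mathcal E/N$.

Every remaining probe has both ends in one run of undeleted steps. Lemma 2 applies to each run with $\eta=1/N$, because $N^{-6}\ge2^{2-K}$. Summing over the runs, and using $\sum\beta_J\le\sum w_J^2\le\mathcal E$, proves (11).

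Now take $c$ small and $N$ large, so that $\theta\le1/4$. The definition of the weights gives $\mathcal E\le2\theta\mathcal E+2|\rho_0|^2$, hence $\mathcal E\le4|\rho_0|^2$.

Coordinate $j$ of $\rho_T-\Pi\rho_0$ is bounded by the oscillation of the last hold of $j$. Apply (11) to the highest nonempty band and the band just below it. All other holds have $w_I^2\le\mathcal E/N^2$, so
$$|\rho_T-\Pi\rho_0|^2\le4(2\theta+1/N)\,|\rho_0|^2 .$$
Since $h_t=y_t-\rho_t$ and $|y_t|\le3\gamma|h_t|$, this gives (6) for small $c$ and large $N$. Part (i) is proved. ∎

## V. An Unstable Schedule

### A. Construction

Let $\ell=\lfloor n^\delta\rfloor$, where $\delta>0$ is a small absolute constant. By enlarging $C$ in (ii), we may assume that $n$ exceeds any given constant.

Single out $2\ell$ neurons, the *ports*, labeled $1,\dots,\ell$ and $1',\dots,\ell'$. Call this set $P$. The remaining *hidden* neurons form a set $H$ with $|H|\ge N/2$. For a hidden neuron $i$ and a port $v$, write $a_v=\sqrt NU_{iv}$ and $\tilde a_v=\sqrt NU_{vi}$, suppressing the index $i$.

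Let $\pi_i$ be the partition of $\{1,\dots,\ell\}$ into intervals that maximizes
$$\sum_{I\in\pi_i}\Big(\sum_{b\in I}(a_b+\tilde a_{b'})\Big)^2 .$$
Define $\pi_i'$ in the same way from $a_{b'}+\tilde a_b$. A period has $4\ell$ steps, arranged in two sweeps:

1. For $b=1,\dots,\ell$: first fire the hidden neurons $i$ for which $b$ is the smallest element of an interval of $\pi_i$, and then fire ports $b$ and $b'$.
2. For $b=\ell,\dots,1$: first fire the hidden neurons $i$ for which $b$ is the largest element of an interval of $\pi_i'$, and then fire ports $b$ and $b'$.

A firing neuron has gate $1$, and all others have gate $1/T$. We call the schedule with $1/T$ replaced by $0$ the *binary* schedule.

We look for solutions with $h_{t-4\ell}=\zeta h_t$. Every neuron fires in every period, so its state is a convex combination of its last $4\ell$ inputs. Over one period, the state of neuron $j$ is thus obtained from its input by a $4\ell\times4\ell$ matrix
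$$S_j(\zeta)=S_j^0+\zeta S_j^1 .$$
Both terms have nonnegative entries, $S_j(1)$ is stochastic, and $S_j^0$ is strictly lower triangular.

Let $S=\bigoplus_jS_j$, and let $U$ act separately at each time. Equation (1) becomes $h=\gamma S(\zeta)Uh$. A nonzero solution forces $\zeta\ne0$ and gives the eigenvalue $1/\zeta$ of the one-period propagator. Eliminating the hidden neurons yields $h_P=\mathcal T(\zeta)h_P$, where
$$\mathcal T=\gamma S_P\big[U_{PP}+\gamma U_{PH}(I-\gamma S_HU_{HH})^{-1}S_HU_{HP}\big].$$
Following the usual determinant method for outliers [18], we compare $\mathcal T$ with the deterministic matrix
$$\mathcal T_0=\gamma^2S_P^{\rm bin}\,\mathbb E\big[U_{PH}S_H^{\rm bin}U_{HP}\big].$$

### B. The averaged dynamics

Consider round $b$ of the first sweep, and write $b\sim e$ if $b$ and $e$ lie in the same interval of $\pi_i$. Neuron $i$ has sampled the old values of ports $e,e'$ if $e\ge b$, or if $e<b$ and $e\sim b$. Otherwise it has sampled their new values.

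We have $\mathbb E[\tilde a_va_u]=0$ for all ports $u,v$. Moreover, $\pi_i$ is independent of the variables $\tilde a_b$ and $a_{e'}$. The only averages that survive are therefore
$$G_{be}=\gamma^2\frac{|H|}N\,\mathbb E\big[\tilde a_{b'}a_e\mathbf 1\{b\sim e\}\big]\,\mathbf 1\{e<b\}.$$
In the first sweep, the unprimed ports are set to zero, and the primed ports receive $G$ applied to the old minus the new unprimed values.

Exchanging the sequences $(a_b)$ and $(\tilde a_{b'})$ leaves $\pi_i$ unchanged, so the expectation above is symmetric in $b,e$. The reversed sweep therefore has kernel $G^{\mathsf T}$.

Let $x_1,x_1'$ and $x_2,x_2'$ be the values taken by the ports in the two sweeps. We can factor $\mathcal T_0=\mathcal H\mathcal R$, where $\mathcal R$ reads these $4\ell$ values and $\mathcal H$ holds them between firings. Both factors have norm at most $\ell^C$ for $|\zeta|\le1$, and we have just shown that
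$$\mathcal R\mathcal H(x_1,x_1',x_2,x_2')=\big(0,\ G(\zeta x_2-x_1),\ G^{\mathsf T}(x_1'-x_2'),\ 0\big).$$
By substitution, $I-\mathcal T_0$ is singular exactly when $I-\zeta G^{\mathsf T}G$ is. Otherwise, the identity $(I-\mathcal{HR})^{-1}=I+\mathcal H(I-\mathcal{RH})^{-1}\mathcal R$ gives
$$\|(I-\mathcal T_0)^{-1}\|\le\ell^C\big(1+\|(I-\zeta G^{\mathsf T}G)^{-1}\|\big).\tag{12}$$

To bound $G$ from below, let $\xi_b$ be iid standard Gaussians and set
$$V_\ell=\max_\pi\sum_{I\in\pi}\Big(\sum_{b\in I}\xi_b\Big)^2,$$
where $\pi$ ranges over the partitions of $\{1,\dots,\ell\}$ into intervals. Lewko and Lewko [13, Theorem 1] proved that $V_\ell/(2\ell\log\log\ell)\to1$ almost surely. By Fatou's lemma, $\mathbb EV_\ell-\ell\ge\ell\log\log\ell$ for large $\ell$.

The sequences $(a_b\pm\tilde a_{b'})/\sqrt2$ are independent and standard Gaussian, and $\pi_i$ depends only on the one with the plus sign. Hence
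$$\sum_{b,e}G_{be}=\frac{\gamma^2|H|}{2N}\,\mathbb E\sum_{I\in\pi_i}\Big(\sum_{b\in I}\tilde a_{b'}\Big)\Big(\sum_{e\in I}a_e\Big)=\frac{\gamma^2|H|}{4N}\,(\mathbb EV_\ell-\ell).$$
It follows that $\|G\|\ge\frac18\gamma^2\log\log\ell\ge2$ once $\gamma\ge C/\sqrt\Lambda$.

Thus $G^{\mathsf T}G$ has an eigenvalue of at least $4$. Choose $\lambda_0\in[2,3]$ at distance at least $1/(2\ell+2)$ from its spectrum. Then $\det(I-\mathcal T_0)$ has a zero in the disc $|\zeta|<1/\lambda_0$. By (12), $\|(I-\mathcal T_0)^{-1}\|\le\ell^C$ on the boundary of this disc.

### C. From the average to the network

We claim that, with probability tending to one, uniformly in $|\zeta|\le1$ and $\gamma\le\gamma_0$, the matrix $\mathcal T$ is analytic in $\zeta$ and
$$\|\mathcal T-\mathcal T_0\|\le\ell^C\big(T^{-1}+N^{-1/4}\big).\tag{13}$$

Condition on $U_{PH}$ and $U_{HP}$. This fixes the schedule and leaves $U_{HH}$ independent. Split $(S_HU_{HH})^m$ and $(S_HU_{HH})^mS_H$ into blocks indexed by pairs of times, and expand each block in powers of $\zeta$. Because the matrices $S_j(1)$ are stochastic, each coefficient is dominated entrywise by $U_{HH}^m$, in the sense of (G1).

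View $U_{HH}$ as a corner of a fresh $N\times N$ Gaussian matrix. For $1\le m\le N$, facts (G1)–(G3) then give
$$\mathbb E\sup_\zeta\|(S_HU_{HH})^m\|\le\ell^CC^m\sqrt N,\qquad\mathbb E\sup_\zeta\|U_{PH}(S_HU_{HH})^mS_HU_{HP}\|\le\frac{\ell^CC^m}{\sqrt N}.$$

Take $\gamma_0$ small. By the first bound and Markov's inequality, with high probability $\|(\gamma S_HU_{HH})^m\|\le\ell^CN2^{-m}$ for all $m\le N$. The Neumann series in $\mathcal T$ therefore converges, and its terms with $m>N$ have an exponentially small sum. By the second bound, the terms with $1\le m\le N$ have total expected norm at most $\ell^C/\sqrt N$.

It remains to treat $m=0$ and $U_{PP}$. We have $\|S-S^{\rm bin}\|\le\ell^C/T$ and $\mathbb E\|U_{PP}\|\le2\ell/\sqrt N$. Each entry of the two coefficients of $U_{PH}S_H^{\rm bin}(\zeta)U_{HP}$ is a sum of independent terms, one per hidden neuron, with total variance at most $1/N$. Markov's inequality now gives (13).

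For small $\delta$ and large $n$, the bound (13) multiplied by $\|(I-\mathcal T_0)^{-1}\|$ is less than one on $|\zeta|=1/\lambda_0$. The determinant of $I-\mathcal T_0-s(\mathcal T-\mathcal T_0)$ then has no zero on this circle for $0\le s\le1$. By the argument principle, $\det(I-\mathcal T)$ vanishes at some $|\zeta|<1/2$. This proves (ii). ∎

## VI. Discussion and Limitations

With frozen gates, the longest timescale cancels from the criterion of [4]. With gates that move, it reappears in the worst-case threshold through (2), and its effect saturates once $T$ reaches the width. The unstable schedule is simple: it uses only the timescales $1$ and $T$, and each hidden neuron decides when to update from its own couplings to the ports.

Gates slightly below $1$ give the same instability, by continuity of the spectrum. A periodic input can therefore produce it through a sigmoid update gate whose input matrix has rank $N$. The origin of the nonlinear network is then unstable as well.

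The result has several limitations. We have not optimized the constants, so (2) is a scaling law and does not supply a numerical safety margin at practical widths. We do not know whether $\gamma_*\sqrt\Lambda$ converges as $T,N\to\infty$. The unstable schedule is chosen with knowledge of the weights, and we do not claim that typical inputs produce it. Finally, the stability statement concerns the linearization at the origin with a constant reset or output gate. It does not cover inputs that also act on that gate or on the candidate.

## Appendix A: Proof of Lemma 1

*Reduction to a finite family.* Group the indices $s$ greedily into at most $\nu$ groups, each with at most $12N$ nonzero entries. For entrywise nonnegative matrices $Y_i$ we have $\sum_i\|Y_i\|_F^2\le\|\sum_iY_i\|_F^2$. It therefore suffices to prove (4) and (5), without the factors involving $\nu$, for chains with at most $12N$ nonzero entries.

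There are at most $(K+2)^N$ sequences $(D_s)$ and $(CK^3)^{12N}$ support patterns. For each pattern, the permitted coefficient vectors have a Euclidean $K^{-3}$-net of size $K^{CN}$. Passing to the net changes the $X_s$ by at most $CK^{-2}$ in total nuclear norm, which the error terms absorb since $\|B_D\|\le6\gamma$. We are left with at most $e^{\kappa N}$ chains, where $2\le\kappa\le C\log K$.

Insert the expansion (3). When $\|U\|\le3$, the terms with $m>N$ total at most $C\gamma K2^{-N}$, which is again absorbed.

For $m\le N$, let $f$ be the coefficient of $\gamma^m$ in the sum in (4) or (5). Let $\sigma$ be $\|\sum_s\operatorname{abs}X_s\|_F$ in the first case and $\max_s\|X_s\|_F$ in the second. Choose an even $r$ with $\kappa N\le rm\le2\kappa N$. We show below that
$$\|f\|_r\le(C\sqrt\kappa)^m\sigma .\tag{A1}$$
By Markov's inequality, $|f|\le e^{2m}\|f\|_r$ except with probability $e^{-2\kappa N}$. A union bound over the chains and over $m$ has failure probability at most $2Ne^{-\kappa N}$. Summing the geometric series in $\gamma\sqrt\kappa$ then proves the lemma.

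In proving (A1) we take $\sigma=1$, and we use that $\big\|\|U\|\big\|_{r'}\le C\sqrt\kappa$ for $r'\le4\kappa N$.

*The sum in (4).* Expanding in paths shows that $f$ is dominated by $\langle U^m,X\rangle$, where $X=\sum_s\operatorname{abs}X_s$. This polynomial has mean at most $C^m/\sqrt N$ by (G3), and its gradient has norm at most $m\|U\|^{m-1}$. Facts (G1) and (G2) give (A1).

*The sum in (5).* The projections $E_s=D_{s-1}-D_s$ are mutually orthogonal. A path contributes to $U(D_{s-1}U)^{m-1}-U(D_sU)^{m-1}$ only if it has an interior vertex in $E_s$. Replacing $X_s$ by $\operatorname{abs}X_s$, we see that $f$ is dominated by $\sum f_{ab}$, summed over $a,b\ge1$ with $a+b=m$, where
$$f_{ab}=\sum_s\langle U^aE_sU^b,X_s\rangle=\langle U^a,Y\rangle,\qquad Y=\sum_sX_s(U^b)^{\mathsf T}E_s .$$
By (G3), $|\mathbb Ef_{ab}|\le KC^m/\sqrt N\le C^m$. The part of the gradient coming from the factor $U^a$ has norm at most $a\|U\|^{a-1}\|Y\|_F$.

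Each nonzero column of $Y$ has the form $X_s(U^b)^{\mathsf T}e_j$, whose expected squared norm is at most $C^b/N$ by (G3). Hence $\mathbb E\|Y\|_F^2\le C^b$.

By orthogonality of the $E_s$, the map $V\mapsto\sum_sX_sV^{\mathsf T}E_s$ is a contraction in the Frobenius norm. So the gradient of $\|Y\|_F$ has norm at most $b\|U\|^{b-1}$, and (G2) gives $\big\|\|Y\|_F\big\|_{2r}\le(C\sqrt\kappa)^b$.

By Hölder's inequality, this part of $\nabla f_{ab}$ has $L^r$ norm at most $a(C\sqrt\kappa)^{m-1}$. The part coming from $U^b$ is bounded in the same way after transposing. Since $\sqrt{r/N}\le\sqrt{2\kappa}$, facts (G2) and (G1) give (A1). ∎

## Appendix B: Proof of the overlap bound (10)

It suffices to treat one neuron, one kind of atom (holds or probes), and one of the three marked points. Let $\delta_s=2^{1-s}$, and let $m_s(u)$ be that marked point of the generation-$s$ cell containing $u$. Put
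$$f_s=\delta_s^{-1/2}\sum_{I:\ 2^{-d}\delta_s\le|I|<2^{1-d}\delta_s}w_I\mathbf 1_I .$$
The corresponding contribution to $F_d(u)$ is at most $\sum_sf_s(m_s(u))$. The $f_s$ have disjoint supports, so
$$\Sigma:=\Big\|\sum_sf_s\Big\|_{L^2}^2=\sum_s\|f_s\|_{L^2}^2\le2^{1-d}\sum_Iw_I^2 .$$

We expand $\mathbb E\int\big(\sum_sf_s(m_s(u))\big)^2du$ as a sum over pairs $s,s'$. The offset $m_s(u)-u$ is uniform on a fixed interval of length $\delta_s$. Thus $\mathbb E\int f_s(m_s(u))^2du=\|f_s\|_{L^2}^2$, and the pairs with $|s-s'|\le d$ contribute at most $(2d+1)\Sigma$.

Now let $s'>s+d$. Given the grid of generation $s'$, the point $m_s(u)$ is uniform on $\delta_s/\delta_{s'}$ points within distance $\delta_s$ of $u$. Their spacing $\delta_{s'}$ is smaller than the length of every atom in $f_s$. The conditional mean of $f_s(m_s(u))$ is therefore at most $C\bar f_s(u)$, where $\bar f_s(u)$ is the average of $f_s$ over $[u-3\delta_s,u+3\delta_s]$. Also $\mathbb Ef_{s'}(m_{s'}(u))\le C\bar f_{s'}(u)$. These pairs thus contribute at most $C\|\sum_s\bar f_s\|_{L^2}^2$.

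Let $\mathcal M$ be the Hardy–Littlewood maximal operator. For every $\varphi\ge0$,
$$\int\varphi\sum_s\bar f_s\le\int(\mathcal M\varphi)\sum_sf_s\le C\|\varphi\|_{L^2}\sqrt\Sigma ,$$
so $\|\sum_s\bar f_s\|_{L^2}^2\le C\Sigma$. Summing over the neurons and using $\sum_Iw_I^2\le1$ proves (10). ∎
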